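# Limits of Predicting Platform Participation: Arbitrary Incentives for All but One Firm, and NP-Completeness of Platform Formation

Claude

*Autonomous unpublished manuscript*

## Abstract

Çelik, Çavdar and Pazour (2026) determine how costs and information power govern the decision of two competitors in one market to pool their signals of a demand shock. We establish two limits on extending such results within their model. First, fix any costs, detection probabilities and shock probability, and single out one firm. For any prescribed payoffs of the other $n$ firms over platform configurations, we construct a supply network, market parameters and a distribution of shock locations that generate exactly these payoffs, up to firm-specific constants. The singled-out firm always gains from joining. The firms may be identical, and no market has more than two sellers. The construction uses $\Theta(n2^n)$ markets, which for almost all payoffs is optimal within a factor $3+o(1)$. Second, for binary-encoded data, it is NP-complete to decide whether some platform of two or more firms is an equilibrium. This holds in one market with equal costs, in one market with equal information power, and on networks with identical firms.

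## 1 Introduction

A firm that detects a market shock early can adjust its output before its competitors do. An information-sharing platform spreads this advantage among its members, so each firm must compare what it learns with what it gives away. A platform operator would like to predict the outcome from a few characteristics of the firms.

Çelik, Çavdar and Pazour (2026), hereafter CCP, show that this is possible for two firms in one market. Homogeneous firms form a platform when costs are high relative to market sensitivity, when information power is high, or when shocks are frequent. If the firms differ only in cost, the less efficient firm is the participation bottleneck. If they differ only in information power, the better-informed firm is. For larger supply chains, CCP solve the quantity game under every platform configuration, and they report related patterns for three firms and four markets.

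This leaves two questions. Do the two-firm rules hold in some form on every network? Can the enumeration of configurations be replaced by an efficiently checkable condition? We make three contributions toward answering them.

First, we show that the model places no restriction on the participation payoffs of all firms but one (Proposition 1). This holds for every choice of costs, information powers and shock probability. Identical firms with high costs and nearly perfect detection may therefore be unable to form any platform, or may have exponentially many equilibrium platforms.

Second, we show that the exponential number of markets in this construction is necessary, up to a constant factor (Proposition 2).

Third, we show that each source of heterogeneity studied by CCP is enough, alone, to make platform formation NP-complete (Proposition 3). These sources are information power, cost and network position. When all three are absent, the problem is solvable in polynomial time.

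Section 2 discusses related work and Section 3 states the model. Sections 4 and 5 present the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

Our results connect three streams of work.

### 2.1 *Information Sharing in a Single Market*

The incentives of oligopolists to disclose signals are studied by Vives (1984), Gal-Or (1985) and Raith (1996). Kirby (1988) considers exchanges in which only contributors receive information. Under this access rule, Liu and Rahimian (2026) give a closed-form condition for full participation by any number of symmetric firms with Gaussian signals, and they also treat unequal precision. These studies derive participation conditions. We identify settings in which conditions of this kind are unavailable.

### 2.2 *Multimarket Competition and Boundary Solutions*

Bulow et al. (1985) show that a firm's costs transmit a shock in one market to its competitors in another. Bimpikis et al. (2019) analyze such effects on Cournot networks, and Wu et al. (2022) study platform participation among spatially competing garages. Malueg and Tsutsui (1998) and Lagerlöf (2007) show that nonnegativity constraints can reverse standard conclusions about information in Cournot markets.

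Our construction combines transmission through costs with binding nonnegativity constraints. Instead of reversing one comparison, it prescribes all comparisons for all but one firm. The form of the statement follows the universality theorems for excess demand (Debreu, 1974) and Nash equilibria (Datta, 2003). We know of no earlier theorem of this type for information sharing among competitors.

### 2.3 *Complexity of Stable Sharing*

Song et al. (2025) prove that deciding the existence of a core-stable data exchange is NP-hard. Akrami and Ray Chaudhury (2026) prove PPAD-hardness for fair and stable exchange, and Tang et al. (2026) study the core when participants compete for market share. In these models, the benefit of data is specified by functions given in the input. Hajiaghayi and Mahdavi (2026) study the complexity of the network Cournot game itself.

In our setting, the value of information is derived from a quantity game that is solvable in polynomial time, and only unilateral deviations are allowed. The difficulty comes from the participation stage alone.

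## 3 Problem Definition and Formulation

We use the model of CCP without modification.

### 3.1 *Supply Chain Environment*

Firms $i\in\mathcal F$ serve markets along the edges of a bipartite network. Firm $i$ ships $q_{ij}\ge0$ to each market $j$ that it serves. It pays $c_iT_i^2$, where $T_i=\sum_jq_{ij}$ and $c_i>0$.

A shock occurs with probability $\omega\in(0,1)$. Given a shock, its location $\theta$ equals $j$ with probability $r_j>0$. The price in market $j$ is
$$P_j=a_j+D\,\mathbf 1\{\theta=j\}-b_j\sum_iq_{ij},\qquad a_j,b_j,D>0 .$$
We call the network together with $(a,b,r,D)$ an *environment*.

### 3.2 *Platform and Participation Decisions*

When a shock occurs, Firm $i$ learns its location with probability $p_i\in(0,1)$, independently of the other firms. The number $p_i$ is its *information power*. There are no false signals.

Before signals arrive, firms choose whether to join the platform. The set $S$ of members becomes known, members pool their signals, and all firms choose quantities. Let $\Pi_i(S)$ be Firm $i$'s expected profit in the Bayesian Nash equilibrium of the quantity game, which is unique by Lemma 1.

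A set with at most one member shares nothing, so we identify it with $\varnothing$. Let $\mathcal S$ be the resulting set of configurations. The participation gain of $i\in S$ is
$$\Delta_i(S)=\Pi_i(S)-\Pi_i(S\setminus\{i\}).$$
An *equilibrium platform* is a set $S$ with $|S|\ge2$ such that $\Delta_i(S)\ge0$ for all $i\in S$ and $\Delta_i(S\cup\{i\})\le0$ for all $i\notin S$.

As an intermediate step we use *limiting environments*. These allow $r_j=0$, and they allow each firm one market with $b_j=0$ that it serves alone. The propositions concern ordinary environments only.

**Example.** *Two firms have $c_i=1$ and $p_i=1/2$, with $\omega=1/2$ and $D=2$. Firm 0 alone serves a market with $(a,b)=(12,1)$, where every shock occurs. Firm 1 alone serves a market with $(a,b)=(5,0)$. Both serve a third market with $(a,b)=(23/3,\,2/3)$.*

*Without a platform, Firm 1 sells 2 units in the third market and Firm 0 stays out. With a platform, the absence of a signal lowers Firm 0's shock belief to $1/5$ instead of $1/3$. Firm 0 then enters the third market with $1/15$ units, and Firm 1 is strictly worse off. By continuity, the loss persists when the zero parameters are made slightly positive. No platform forms, although CCP's sufficient condition $c\ge b/(2+2\sqrt2)$ holds in every market.*

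## 4 Equilibrium Analysis on Supply Chain Networks

In this section the firms are $0,1,\dots,n$, with $n\ge1$. We call Firm 0 the *hub* and the others *rivals*. There are $N=2^{n+1}-n-1$ configurations.

### 4.1 *Attainable Participation Incentives*

**Proposition 1 (Arbitrary payoffs for all but one firm).** *Fix any costs $c_i>0$, information powers $p_i\in(0,1)$, shock probability $\omega\in(0,1)$ and number $\eta>0$. For any functions $u_1,\dots,u_n:\mathcal S\to\mathbb R$, there is an environment with $(n+1)(N+2)$ markets such that:*

1. *$\Pi_i(S)=K_i+u_i(S)$ for every rival $i$ and every $S\in\mathcal S$, where $K_i$ does not depend on $S$.*
2. *$\Delta_0(S)>0$ whenever $0\in S$ and $|S|\ge2$.*
3. *Each market is served by one firm, or by the hub and one rival.*
4. *$\max_jb_j\le\eta\min_ic_i$ and $D\le\eta\min_ja_j$.*

Once the hub joins, all $2^n$ action profiles of the rivals give distinct configurations. Thus every $n$-player game with two actions per player is, up to additive constants, a platform participation game. This is so even though no two rivals share a market.

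The construction extends the Example. The hub's marginal cost in the absence of a signal is made to take a different value under each configuration. We then add markets that the hub enters only when this cost falls below a chosen threshold. Entry into a rival's market harms that rival. Entry into a market that the hub serves alone diverts its output and benefits every rival. These two effects allow payoffs to be set one configuration at a time.

**Corollary 1 (Attainable equilibrium platforms).** *Fix $(c,p,\omega,\eta)$ as above. Let $\mathcal P$ be any family of sets that contain the hub and at least one rival, no two of which differ by adding one firm. In some environment satisfying items 2–4 of Proposition 1, the equilibrium platforms are exactly the members of $\mathcal P$, and all are strict equilibria.*

The restriction on $\mathcal P$ is necessary, because two strict equilibria cannot differ in the action of a single firm. Three choices of $\mathcal P$ show what happens to the two-firm rules.

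(i) **No platform.** Take $\mathcal P$ empty. No platform forms, however close $p$ and $\omega$ are to one and however high costs are relative to market sensitivity.

(ii) **Reversed bottlenecks.** Take $\mathcal P=\{\{0,i\}\}$, where $i$ is the least efficient or the best-informed firm. This firm is then the only rival that participates.

(iii) **Many platforms.** Take all sets consisting of the hub and an odd number of rivals. There are then $2^{n-1}$ equilibrium platforms.

### 4.2 *Number of Markets Required*

**Proposition 2 (Lower bound on network size).** *Fix $(c,p,\omega)$. For Lebesgue-almost every $(u_1,\dots,u_n)$, any environment satisfying item 1 of Proposition 1 has at least $n(N-1)/3$ markets.*

The bound applies to all topologies. It is within a factor $3+o(1)$ of the size in Proposition 1 as $n\to\infty$.

## 5 Complexity of Platform Formation

Proposition 1 uses exponentially large networks, so it leaves room for an efficient test on networks of moderate size. The next result excludes such a test unless $\mathrm P=\mathrm{NP}$.

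**Proposition 3 (Hardness under each source of heterogeneity).** *Fix a rational $\omega\in(0,1)$, and let all data be rational numbers encoded in binary. Deciding whether an equilibrium platform exists is NP-complete in each of the following settings:*

- *(a) There is one market, and all firms have the same cost.*
- *(b) There is one market, and all firms have the same information power.*
- *(c) All firms have the same cost $c$ and information power $p$, fixed in advance at any rational values, and each market has at most two sellers.*

*With identical firms in one market, the problem is solvable in polynomial time.*

Settings (a) and (b) are the many-firm versions of CCP's two heterogeneous cases. All equilibrium quantities in these two reductions are strictly positive, so their hardness does not come from boundary solutions. It comes from having to satisfy the most reluctant member without attracting any outsider.

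All three reductions use numbers with polynomially many bits, and those for (a) and (b) use very small detection probabilities. We do not claim strong NP-hardness.

## 6 Summary

Costs, information power and shock frequency give a clear account of platform formation between two firms in one market. On general networks they impose no restriction on the participation payoffs of all but one firm. With many firms, any one source of heterogeneity makes platform formation NP-complete.

These are worst-case statements, and they do not conflict with CCP's numerical findings. Our networks use binding nonnegativity constraints, markets of very different scales, and shocks concentrated in one market. A general positive theorem must restrict the environment in some way, and these features are natural candidates.

We leave open whether the hub's payoff can be prescribed as well, and whether Proposition 1 holds with uniformly distributed shock locations.

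## References

Abolhassani, M., Bateni, M., Hajiaghayi, M., Mahini, H., and Sawant, A. (2014). Network Cournot competition. *WINE*, 15–29.

Akrami, H. and Ray Chaudhury, B. (2026). The complexity of fair and stable data exchange. arXiv:2611.27438.

Bimpikis, K., Ehsani, S., and İlkılıç, R. (2019). Cournot competition in networked markets. *Management Science*, 65(6).

Bulow, J., Geanakoplos, J., and Klemperer, P. (1985). Multimarket oligopoly: Strategic substitutes and complements. *Journal of Political Economy*, 93(3).

Çelik, B., Çavdar, B., and Pazour, J. (2026). Supply chain information sharing among competitors: Profit-based participation under market shocks. arXiv:2610.35681.

Datta, R. S. (2003). Universality of Nash equilibria. *Mathematics of Operations Research*, 28(3).

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics*, 1(1).

Gal-Or, E. (1985). Information sharing in oligopoly. *Econometrica*, 53(2).

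Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Hajiaghayi, M. and Mahdavi, M. (2026). Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931.

Kirby, A. J. (1988). Trade associations as information exchange mechanisms. *RAND Journal of Economics*, 19(1).

Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20.

Lagerlöf, J. (2007). Insisting on a non-negative price: Oligopoly, uncertainty, welfare, and multiple equilibria. *International Journal of Industrial Organization*, 25(4).

Liu, Y. and Rahimian, M. A. (2026). Mechanism design for privacy-preserving information sharing in oligopoly competition. arXiv:2606.02348.

Malueg, D. A. and Tsutsui, S. O. (1998). Distributional assumptions in the theory of oligopoly information exchange. *International Journal of Industrial Organization*, 16(6).

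Radner, R. (1962). Team decision problems. *Annals of Mathematical Statistics*, 33(3).

Raith, M. (1996). A general model of information sharing in oligopoly. *Journal of Economic Theory*, 71(1).

Song, J., Kulkarni, P., Shahkar, P., and Ray Chaudhury, B. (2025). On the existence and complexity of core-stable data exchanges. arXiv:2509.16450.

Tang, Y. B., Song, J., Ray Chaudhury, B., and Mehta, R. (2026). The stability of data exchange in competitive markets. arXiv:2611.01468.

Vives, X. (1984). Duopoly information equilibrium: Cournot and Bertrand. *Journal of Economic Theory*, 34(1).

Wu, Y., He, Q. C., and Wang, X. (2022). Competitive spatial pricing for urban parking systems: Network structures and asymmetric information. *IISE Transactions*, 54(2).

## Appendix A: Quantity Decisions and Beliefs

Write $\mathbb E_i$ for expectation given Firm $i$'s information under $S$. Write $v_+=\max\{v,0\}$, and let $\|\cdot\|$ be the maximum norm. The first lemma uses the standard potential argument (Radner, 1962; Abolhassani et al., 2014).

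**Lemma 1.** *In every ordinary or limiting environment, the quantity equilibrium is unique up to types of probability zero. It is characterized by*
$$2b_jq_{ij}+2c_iT_i\ \ge\ \mathbb E_i\Big[a_j+D\mathbf 1\{\theta=j\}-b_j\sum_{l\ne i}q_{lj}\Big],\quad\text{with equality if }q_{ij}>0. \tag{1}$$
*Its payoffs are*
$$\Pi_i=\mathbb E\Big[\sum_jb_jq_{ij}^2+c_iT_i^2\Big], \tag{2}$$
*and for a fixed network they are continuous in $(a,b,r,D)$.*

*Proof.* Let $Q_j=\sum_iq_{ij}$. Conditions (1) are the firms' optimality conditions. They are also the optimality conditions for maximizing
$$\mathcal V=\mathbb E\Big[\sum_j\big(a_j+D\mathbf 1\{\theta=j\}\big)Q_j-\sum_j\frac{b_j}2\Big(Q_j^2+\sum_iq_{ij}^2\Big)-\sum_ic_iT_i^2\Big]$$
over nonnegative strategies. The quadratic part of the integrand is negative definite, because $c_i>0$ and each firm has at most one market with $b_j=0$. This gives existence and uniqueness. Multiplying (1) by $q_{ij}$ and summing over $j$ gives (2).

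By (1), $2c_iT_i\le\max_ja_j+D$, so locally in the parameters we may restrict strategies to a fixed compact box. Along a convergent sequence of parameters, every limit point of maximizers maximizes the limiting $\mathcal V$. All such maximizers give the same payoffs, which proves continuity. ∎

Equations (1) and (2) give two **scaling rules**. Multiplying all $b_j$ and $c_i$ by $\Lambda>0$ divides payoffs by $\Lambda$. Multiplying all $a_j$ and $D$ by $\Lambda$ multiplies payoffs by $\Lambda^2$.

Now suppose that only one market can be shocked, and let $Z_i$ be Firm $i$'s posterior probability of a shock. Put $\bar p_i=1-\prod_{l\in S}(1-p_l)$ if $i\in S$, and $\bar p_i=p_i$ otherwise. Define
$$\rho_i=\frac{(1-\omega)\bar p_i}{1-\omega\bar p_i}\in(0,1),$$
which is strictly increasing in $\bar p_i$.

**Lemma 2.** *The belief $Z_i$ takes the values $1$ and $\omega(1-\rho_i)$. It has mean $\omega$ and variance $\omega(1-\omega)\rho_i$. If $i\ne l$ are not both members, then $\mathbb E_l[Z_i-\omega]=\rho_i(Z_l-\omega)$.*

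*Proof.* The values and moments follow from Bayes' rule. Let $\chi$ indicate a shock. The identity $\mathbb E[Z_i-\omega\mid\chi]=\rho_i(\chi-\omega)$ holds at $\chi=0$. Both sides have mean zero, so it also holds at $\chi=1$. Given $\chi$, the belief $Z_i$ is independent of Firm $l$'s information, and the last claim follows. ∎

## Appendix B: Equilibrium Quantities in Hub Networks

### B.1 *Construction*

Assume $c_0>1$, which the first scaling rule permits. Take $M\ge1$ and $L\ge M+(M+4)\max_ic_i$. Put $D=2$ and $A=2c_0L/(2c_0-1)$. A *hub network* is a limiting environment with the following markets.

| Market | Sellers | Intercept | Slope |
|---|---|---|---|
| Shock market, with $r=1$ | $0$ | $A$ | $1$ |
| Outlet | $0$ | $A$ | $c_0/(c_0-1)$ |
| Home market of each rival $i$ | $i$ | $L-M$ | $0$ |
| Threshold market $j$ of type $0$ | $0$ | $L+\tau_j$ | $1/(2w_j)$ |
| Threshold market $j$ of type $i\ge1$ | $0,i$ | $L+M+2\tau_j$ | $1/(2w_j)$ |

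Each threshold market has a type $k(j)$, a threshold $\tau_j\in[0,2]$ and a weight $w_j>0$. We require $W=\sum_jw_j\le1/4$.

Write $Z=Z_0$. For a function $v$ of $Z$, put $Y_0(v)=v_+$. For $i\ge1$, let $Y_i(v)$ be the solution $y$ of
$$y=\big(v+\tfrac14\mathbb E_0\mathbb E_iy\big)_+ .$$
The right side is a $\frac14$-contraction in $y$. Hence each $Y_k$ is well defined and $\frac43$-Lipschitz. Since $v_+\le y\le v_++\frac14\mathbb E_0\mathbb E_iy$, every type $k$ satisfies
$$\mathbb Ev_+\le\mathbb EY_k(v)\le\tfrac43\mathbb Ev_+,\qquad\|Y_k(v)\|\le\tfrac43\|v_+\|. \tag{3}$$

Let $\nu$ be the unique solution of
$$\nu=Z+\sum_jw_jy_j,\qquad y_j=Y_{k(j)}(\tau_j-\nu), \tag{4}$$
whose right side is a $\frac13$-contraction in $\nu$. Since $\nu\ge0$, (3) gives $0\le y_j\le8/3$, and hence $\nu\le5/3$. Put $x_k=\sum_{j:\,k(j)=k}w_jy_j$ and $x=\sum_kx_k$.

**Lemma 3.** *In a hub network, the hub has marginal cost $L+\nu$ and sells $w_jy_j$ in threshold market $j$. There are constants $K_i$, independent of $S$ and continuous in the weights, such that*
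$$\big|\Pi_i-K_i+M\,\mathbb Ex_i\big|\le2\quad(i\ge1),\qquad 0\le\Pi_0-K_0-\tfrac12\operatorname{Var}Z\le5W .$$

*Proof.* We exhibit quantities satisfying (1). Put $A'=A-L=L/(2c_0-1)\ge2$. Let the hub sell

- $(A'+2Z-\nu)/2$ in the shock market,
- $(1-1/c_0)(A'-\nu)/2$ in the outlet, and
- $w_jy_j$ in threshold market $j$.

These quantities are nonnegative. Since $\nu=Z+x$, they sum to $(L+\nu)/(2c_0)$.

Let rival $i$ produce $(L-M)/(2c_i)$ in total. In each threshold market of type $i$, let it sell
$$q_{ij}=2w_j(M+\tau_j)-\tfrac12w_j\mathbb E_iy_j>0 .$$
These sales total at most $(M+2)/2$. By the choice of $L$, a nonnegative remainder is left for the home market.

Substitution shows that (1) holds with equality for each rival in all of its markets, and for the hub in the shock market and the outlet. For the hub in a threshold market, (1) is the definition of $y_j$.

We now apply (2). Rival $i$'s total output is constant, and a threshold market of type $i$ contributes
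$$2w_j(M+\tau_j)^2-Mw_j\mathbb Ey_j+w_j\Big(\tfrac18\mathbb E(\mathbb E_iy_j)^2-\tau_j\mathbb Ey_j\Big)$$
to its payoff. The last terms sum to at most $16W/3\le2$ in absolute value. For the hub,
$$\Pi_0=\mathbb E\Big[\frac{(A'+Z-x)^2}4+\Big(1-\frac1{c_0}\Big)\frac{(A'-Z-x)^2}4+\frac{(L+Z+x)^2}{4c_0}+\sum_j\frac{w_jy_j^2}2\Big].$$
The terms linear in $x$ cancel, and those linear in $Z$ have constant mean. The quadratic terms of the first three summands add up to $(Z^2+x^2)/2$. Finally,
$$0\le\tfrac12\Big(x^2+\sum_jw_jy_j^2\Big)\le\tfrac{32}9(W^2+W)\le5W.\qquad∎$$

Let $\gamma>0$ be the smallest increase in $\operatorname{Var}Z$ when the hub joins a nonempty set of rivals, and put $W_0=\min\{1/4,\gamma/11\}$. By Lemma 3,
$$W\le W_0\quad\Longrightarrow\quad\Delta_0(S)>0\ \text{ whenever }0\in S,\ |S|\ge2. \tag{5}$$

### B.2 *Base Markets and Probes*

We use two kinds of threshold markets.

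- Each rival $i$ has one *base market* of type $i$, with threshold $2$ and weight $w_i$. Let $w=\sum_{i=1}^nw_i$.
- The other threshold markets are *probes*. Probe $j$ has weight $\varepsilon t_j$. Let $|t|=\sum_jt_j$.

Let $\nu_S^\circ$ solve (4) when there are no probes. We call its smaller value $\ell(S)$ the *level* of $S$.

To compute the level, put $R_i=1$ if $0,i\in S$, and $R_i=\rho_0\rho_i<1$ otherwise. Lemma 2 gives $\mathbb E_0\mathbb E_i(Z-\omega)=R_i(Z-\omega)$. Since $\nu_S^\circ<2$, no positive part binds in a base market, so (4) is linear. Every function of $Z$ is a constant plus a multiple of $Z-\omega$. Solving for these two components gives
$$\ell(S)=\bar\nu-\frac{\omega\,\rho_0(S)}{1+\sum_{i=1}^n4w_i/(4-R_i(S))}, \tag{6}$$
where $\bar\nu$ solves $\bar\nu=\omega+\frac43w(2-\bar\nu)$ and does not depend on $S$.

Put $\kappa_i=4w_i/(3+4w)$, so that $\sum_i\kappa_i\le1/4$. Define
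$$g_k(S)=\sum_{\text{probes }j\text{ of type }k}t_j\,\mathbb EY_k(\tau_j-\nu_S^\circ),\qquad U_i(S)=\kappa_i\sum_{k=0}^ng_k(S)-g_i(S). \tag{7}$$
By (3), the coefficient of $t_j$ in $g_{k(j)}(S)$ is zero if $\tau_j\le\ell(S)$, and is positive otherwise.

**Lemma 4.** *For each rival $i$ there is a constant $K_i'$, independent of $S$ and continuous in $t$, such that*
$$\Big|\frac{\Pi_i(S)-K_i'}{\varepsilon M}-U_i(S)\Big|\le6\varepsilon|t|^2+\frac2{\varepsilon M}.$$

*Proof.* Let $G_k$ be the hub's expected sales in probes of type $k$, and let $G=\sum_kG_k$. Since $\nu<2$, its expected sales in base market $i$ are $\frac43w_i(2-\mathbb E\nu)$. Taking means in (4) gives $\mathbb E\nu=\bar\nu+G/(1+\frac43w)$. Therefore
$$\mathbb Ex_i=\tfrac43w_i(2-\bar\nu)-(\kappa_iG-G_i).$$

Comparing (4) with and without probes gives $\|\nu-\nu_S^\circ\|\le\frac13\|\nu-\nu_S^\circ\|+\frac83\varepsilon|t|$. Thus $\|\nu-\nu_S^\circ\|\le4\varepsilon|t|$, and the Lipschitz bound yields
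$$|\kappa_iG-G_i-\varepsilon U_i|\le\sum_k|G_k-\varepsilon g_k|\le\tfrac{16}3\varepsilon^2|t|^2 .$$
The claim now follows from Lemma 3. ∎

## Appendix C: Proofs of the Participation Analysis

### C.1 *Proof of Proposition 1*

**Step 1: Distinct levels.** The vector $(R_1,\dots,R_n)$ determines $S\in\mathcal S$. If some $R_i$ equals $1$, then $S=\{0\}\cup\{i:R_i=1\}$. Otherwise the hub pools with nobody, and $S=\{i:R_i>R_i(\varnothing)\}$.

By (6), the equation $\ell(S)=\ell(S')$ becomes affine in $(w_1,\dots,w_n)$ after clearing denominators. It holds identically only if $\rho_0$ and all $R_i$ agree under $S$ and $S'$, that is, only if $S=S'$. By avoiding finitely many hyperplanes, we can choose positive base weights with $w\le W_0/2$ and all levels distinct. Number the configurations so that
$$\ell(S_1)>\ell(S_2)>\dots>\ell(S_N).$$

**Step 2: Solving the linear problem.** Put $\tau_1=2$ and $\tau_h=\ell(S_{h-1})$ for $h\ge2$. For each type $k\in\{0,\dots,n\}$ and each $h\le N$, add a probe with threshold $\tau_h$ and coefficient $t_{kh}$. The network then has $2+2n+(n+1)N=(n+1)(N+2)$ markets and satisfies item 3.

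The coefficient $t_{kh}$ does not affect $g_k(S_1),\dots,g_k(S_{h-1})$, and it enters $g_k(S_h)$ with a positive factor. Hence the linear map $t\mapsto g$ is triangular and invertible. For any number $\Gamma_h$, the values
$$g_i(S_h)=\kappa_i\Gamma_h-u_i(S_h)\quad(i\ge1),\qquad g_0(S_h)=\Big(1-\sum_i\kappa_i\Big)\Gamma_h+\sum_iu_i(S_h)$$
sum to $\Gamma_h$ and give $U_i(S_h)=u_i(S_h)$.

All these values tend to infinity with $\Gamma_h$. For $h=1,\dots,N$ in turn, take $\Gamma_h$ so large that they exceed the contributions of the earlier probes. This produces a strictly positive vector $t^*$ with $U=u$.

Since $u$ was arbitrary, the linear map $t\mapsto U$ is onto $\mathbb R^{nN}$. Let $\Theta$ be a linear right inverse. Choose $\delta>0$ such that $t(v)=t^*+\Theta v$ is strictly positive on the cube $\|v\|\le\delta$. The coefficients $t(v)$ give $U=u+v$.

**Step 3: Choosing the scales.** Make the following choices in order, each uniformly over the cube.

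- Take $\varepsilon$ so small that $\varepsilon|t(v)|\le W_0/2$ and $6\varepsilon|t(v)|^2\le\delta/3$.
- Take $M\ge1$ so large that $2/(\varepsilon M)\le\delta/3$.
- Replace the costs $c$ by $\Lambda c$, with $\Lambda$ so large that $\Lambda c_0\ge2$ and every slope is at most $\eta\Lambda\min_ic_i$. This is possible because the weights were chosen independently of the costs, and the outlet's slope is at most $2$.
- Take $L$ as large as Appendix B.1 requires, and such that $\eta(L-M)\ge2$.

Now give every home market the slope $\beta>0$. Give every market other than the shock market the probability $r_j=\beta$, and leave the remaining probability on the shock market. For small $\beta$ this is an ordinary environment satisfying item 4.

Let $\Xi(v)$ be the vector of normalized payoffs $(\Pi_i(S)-K_i')/(\varepsilon M)$ in this environment, where $K_i'$ is the constant of Lemma 4 for $t(v)$. By Lemma 1, payoffs are uniformly continuous in $(v,\beta)$ on compact sets that include $\beta=0$. Using (5) and Lemma 4, we can therefore fix $\beta>0$ such that, throughout the cube, item 2 holds and
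$$\|\Xi(v)-u-v\|\le\delta .$$

**Step 4: Exact payoffs.** The continuous map $v\mapsto u+v-\Xi(v)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $\Xi(v)=u$.

Divide all slopes and costs by $\Lambda$. This restores the prescribed costs and gives $\Pi_i=\text{constant}+\Lambda\varepsilon Mu_i$. Then multiply all intercepts and $D$ by $(\Lambda\varepsilon M)^{-1/2}$. This gives item 1 and preserves items 2–4. ∎

### C.2 *Proof of Corollary 1*

Apply Proposition 1 with the same function for every rival:
$$u(\varnothing)=-1,\qquad u(S)=-|S|+2\cdot\mathbf 1\{S\in\mathcal P\}\quad\text{for }|S|\ge2.$$
If $S\in\mathcal P$, a rival loses $1$ by leaving and $3$ by joining, and the hub strictly prefers to stay. If $S\notin\mathcal P$ and $|S|\ge2$, then $S$ contains a rival, which gains at least $1$ by leaving. ∎

### C.3 *Proof of Proposition 2*

Fix a network with $m$ markets. For each configuration, also fix the set of quantities that are positive. The equalities in (1) then form a linear system. Its matrix is, up to row scaling, a principal submatrix of the negative definite Hessian of $\mathcal V$, so it is nonsingular.

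The $n(N-1)$ differences $\Pi_i(S)-\Pi_i(\varnothing)$ are therefore given by smooth rational functions of the $3m$ free parameters in $(a,b,r,D)$. If $3m<n(N-1)$, their image has measure zero. There are finitely many such networks and finitely many choices of positive quantities, so the union of these images also has measure zero. ∎

## Appendix D: Proof of Proposition 3

### D.1 *Membership in NP and the Source Problem*

For given $S$, maximizing $\mathcal V$ is a convex quadratic program of polynomial size, whose coefficients involve the signals of at most two information groups at a time. Such programs can be solved exactly in polynomial time (Kozlov et al., 1979). Checking a platform requires $|\mathcal F|+1$ of them, so the problem is in NP. With identical firms in one market, symmetry leaves only one platform of each size to check.

We reduce from the following problem. Given positive integers $e_1,\dots,e_n$, $k\le n$ and $B$, decide whether some $T\subseteq\{1,\dots,n\}$ has $|T|=k$ and $e(T)=B$. Here and below, a vector evaluated at a set denotes the sum over that set. The problem is NP-complete because it contains Partition into halves of equal cardinality (Garey and Johnson, 1979, problem SP12).

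### D.2 *One Market: Settings (a) and (b)*

Take $b=D=1$ and $a=|\mathcal F|+1$. Write $\lambda_i=1/(1+2c_i)\in(0,1)$ and $p_i=\delta v_i$, with $v_i\in(0,1]$. The *information group* of Firm $i$ is $S$ if $i\in S$, and $\{i\}$ otherwise.

**Lemma 5.** *All equilibrium quantities are positive. If $\delta\le|\mathcal F|^{-2}$ and Firm $i$ has information group $G$, then*
$$\Pi_i(S)=K_i+C_i\Big[\frac{v(G)}{(1+\lambda(G))^2}+O(|\mathcal F|^3\delta)\Big],$$
*where $K_i$ and $C_i>0$ do not depend on $S$ and the implied constant is absolute.*

*Proof.* At positive quantities, (1) reads $q_i=\lambda_i\mathbb E_iP$. Try $\mathbb E_iP=\bar P+\alpha_G(Z_i-\omega)$, with $\bar P=(a+\omega)/(1+\lambda(\mathcal F))>1$. By Lemma 2, this solves (1) if
$$(1+\lambda(G))\alpha_G+\sum_{G'\ne G}\lambda(G')\rho_{G'}\alpha_{G'}=1\quad\text{for every group }G.$$
A solution is
$$\alpha_G=\frac{\alpha}{1+\lambda(G)(1-\rho_G)},\qquad\frac1\alpha=1+\sum_{G'}\frac{\lambda(G')\rho_{G'}}{1+\lambda(G')(1-\rho_{G'})}.$$
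Since $0<\alpha_G\le1$, the quantities are positive. By (2),
$$\Pi_i=(1+c_i)\lambda_i^2\big(\bar P^2+\omega(1-\omega)\rho_G\alpha_G^2\big).$$
Finally, $\rho_G=(1-\omega)\delta v(G)\big(1+O(|\mathcal F|\delta)\big)$ and $(1+\lambda(G))\alpha_G=1+O(|\mathcal F|^2\delta)$. ∎

Up to this error, $\Delta_i(S)/C_i$ equals
$$\frac{v(S)}{(1+\lambda(S))^2}-\frac{v_i}{(1+\lambda_i)^2}.$$
For two identical firms this is nonnegative exactly when $\lambda\le1/\sqrt2$, which recovers CCP's constant $2+2\sqrt2$.

In both settings, the expression equals a factor of at least $1/(2(1+|\mathcal F|)^2)$ times
$$\psi_i(S)=H(s)+F(s)\,d_i-d(S),\qquad s=|S|, \tag{8}$$
with the following definitions.

| Setting | Parameters | $F(s)$ | $H(s)$ |
|---|---|---|---|
| (a) | $\lambda_i=1/z,\ \ v_i=1-d_i$ | $(z+s)^2/(z+1)^2$ | $s-F(s)$ |
| (b) | $\lambda_i=\mu+d_i,\ \ v_i=1$ | $\sqrt s$ | $(1+\mu)\sqrt s-1-\mu s$ |

In both cases $F$ is increasing and $H$ is strictly concave.

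Every sign of $\psi$ used below holds with a margin of at least $2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. We may therefore round the square roots in the parameters of (b), and choose $\delta$, with polynomially many bits so that the true gains have the same signs.

**Construction.** Add $B$ to every $e_j$ and replace $B$ by $(k+1)B$. This preserves the answer and ensures that any $k+1$ of the numbers sum to more than the target. Put
$$e_0=0,\qquad X=B+\sum_je_j,\qquad z_0=100(n+1),\qquad\sigma=z_0^2/2,\qquad Y=2\sigma X .$$
For a small $\zeta>0$, set $z=z_0-\zeta$ in (a), and set $\mu=(\sqrt{\sigma+1}+\sqrt\sigma-1)^{-1}+\zeta$ in (b). The difference $J=H(\sigma)-H(\sigma+1)$ equals
$$\frac{2\sigma-z^2}{(z+1)^2}\ \text{ in (a)},\qquad\mu-(1+\mu)\big(\sqrt{\sigma+1}-\sqrt\sigma\big)\ \text{ in (b)}.$$
It is positive and tends to zero with $\zeta$. Put $F'=F(\sigma+1)-1$, which lies between $n+2$ and $\sigma-1$, and put $\xi=J/(F'Y+\frac12)$. All smallness requirements below are met by taking $1/\zeta$ to be a sufficiently large polynomial in $n$.

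There are three kinds of firms:

- $\sigma$ *plain firms*, with $d_i=0$.
- *Item firms* $j=0,\dots,n$, with $d_j=\xi(Y-e_j)>0$.
- *Fillers*, whose values of $d$ sum to
$$\Phi=H(\sigma)-\sum_{j=0}^nd_j+\xi\big((k+1)Y-B-\tfrac14\big).$$

As $\zeta\to0$, the item values $d_j$ and the difference $\Phi-H(\sigma)$ tend to zero. It remains to specify the fillers.

In (a), write $(z_0+1)^2=4I+5$ with $I$ an integer. At $\zeta=0$ we have $F(\sigma)=I+\frac34+\frac1{4(z_0+1)^2}$. Use $\sigma-I$ fillers. Their values of $v$ must then sum to $\sigma-I-\Phi\in(0.7,0.8)$. Choose these values in geometric progression with ratio $1/(z+2)$.

In (b), $\Phi$ is within $2$ of $\sqrt\sigma/2$. Use $\lceil5\Phi/4\rceil$ identical fillers. Each has $\lambda\in(0.79,0.81)$, while every other firm has $\lambda<0.01$.

In both cases, the fillers and item firms together number fewer than $\sigma$.

**Step 1: An equilibrium platform contains a non-filler and all fillers.** Suppose first that $S$ consists of $s\ge2$ fillers.

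- In (a), the member with the largest $v_i$ has $v(S)\le v_i(z+2)/(z+1)$. Hence $\psi_i(S)=v(S)-F(s)v_i\le-v_i/(z+1)$.
- In (b), $\psi_i(S)=(\sqrt s-1)(1-\lambda_i\sqrt s)<-0.04$.

In either case a member leaves.

Suppose next that $S$ contains a non-filler $i$ and omits a filler $j$. We bound $\psi_j(S\cup\{j\})-\psi_i(S)$ from below.

- In (a), it is at least $F(s)v_i-F(s+1)v_j\ge F(s)(0.99-1.1\cdot0.8)>0.1$.
- In (b), it is at least $\sqrt2(\lambda_j-\lambda_i)-\lambda_j>0.1$.

Hence $i$ leaves or $j$ joins.

**Step 2: It has exactly $\sigma$ members.** If $s>\sigma$, then $S$ contains a plain firm $i$. Concavity of $H$ gives
$$\psi_i(S)\le H(\sigma)-J-\Phi\le\xi Y(n+1-F')<-\xi .$$

Now let $s<\sigma$. At $\zeta=0$ we have $H(\sigma)=H(\sigma+1)$. Thus $H(\sigma-1)-H(\sigma)$ equals the second difference of $H$ at $\sigma$, which is negative and of inverse-polynomial size. For small $\zeta$, a non-filler member $i$ therefore has
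$$\psi_i(S)\le H(\sigma-1)-\Phi+F(\sigma)\xi Y<0,$$
with an inverse-polynomial margin.

**Step 3: Platforms of size $\sigma$.** Let $S$ have size $\sigma$ and contain all fillers. It then contains a plain firm. Let $O$ be the set of item firms outside $S$, and put
$$g=(|O|-k-1)Y+B-e(O)+\tfrac14\ \in\ \mathbb Z+\tfrac14 .$$
Substitution in (8) gives
$$\begin{aligned}
\psi_i(S)&\ge\xi g&&\text{for members }i,\text{ with equality for plain firms},\\
\psi_j(S\cup\{j\})&=\xi\big(g-\tfrac12-F'e_j\big)&&\text{for }j\in O,\\
\psi_j(S\cup\{j\})&=\xi\big(g-\tfrac12-F'Y\big)&&\text{for plain firms }j\notin S.
\end{aligned}$$

If $T$ solves the source problem, take $O=T\cup\{0\}$ and complete $S$ to size $\sigma$ with plain firms. Then $g=1/4$, and $S$ is an equilibrium platform.

Conversely, let $S$ be an equilibrium platform. Its plain members stay, so $g>0$ and hence $|O|\ge k+1$. If $|O|\ge k+2$, then $g\ge Y-X>F'X+1$, and every firm in $O$ would join. Thus $|O|=k+1$ and $e(O)\le B$, which forces $0\in O$. Item firm $0$ stays out, so $g<1/2$. Therefore $e(O)=B$, and $O\setminus\{0\}$ solves the source problem. This proves (a) and (b).

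### D.3 *Identical Firms on a Network: Setting (c)*

Return to the original instance. Let $\bar e=\sum_ie_i$, and assume $B\le\bar e$, since otherwise the answer is no. By scaling we may take $c>1$. Use a hub network with $n$ rivals and base weights $w_i=\zeta e_i$, where $\zeta\bar e\le W_0/2$. We will keep $W\le W_0$. By (5), every equilibrium platform then contains the hub.

**Levels.** Let $S=\{0\}\cup T$ and $s=|T|$. Then $R_i=1$ for $i\in T$. For $i\notin T$, $R_i$ is a number below $1$ that depends only on $s$. By (6), $\ell(S)=\ell_s(e(T))$ for an explicit strictly increasing function $\ell_s$ on $[0,\bar e]$.

Each additional member increases $\rho_0$ by at least $2^{-O(n)}$. Hence we can choose $\zeta$ with polynomially many bits so that the range of $\ell_{s+1}$ lies strictly below the range of $\ell_s$ for each $s<n$.

Order the integer pairs $(s,e)\in[0,n]\times[0,\bar e]$ by decreasing $\ell_s(e)$. Cut this order into consecutive *layers*, numbered from $0$. Each $s\ne k$ forms one layer. For $s=k$, the ranges $e>B$, $e=B$ and $e<B$ form separate layers when nonempty. Call $\{(k,B)\}$ the *target layer*. Removing a rival from $S$ always leads to an earlier layer.

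For $h\ge1$, let $\tau_h$ be the lowest level in layer $h-1$, and put $f_h(S)=\mathbb E(\tau_h-\nu_S^\circ)_+\le2$. This vanishes on layers before $h$. The levels are distinct rationals of polynomial length, and the hub receives no signal with probability at least $1-\omega$. Hence $f_h\ge\delta$ on layer $h$, for a computable $\delta=2^{-\mathrm{poly}}$.

**Probes.** Put $\Gamma=36/\delta$. For each $h\ge1$, add probes with threshold $\tau_h$ as follows.

- For the target layer, add one probe of type $0$ with coefficient $\Gamma^h$. It contributes $\kappa_i\Gamma^hf_h$ to $U_i$.
- For any other layer, add one probe of each type $l\ge1$, with coefficient $\kappa_l\Gamma^h$. By (3) and $\sum_l\kappa_l\le1/4$, together they contribute between $-\frac43\kappa_i\Gamma^hf_h$ and $-\frac23\kappa_i\Gamma^hf_h$ to $U_i$.

Let $S$ lie in layer $h$, let $i\in S$ be a rival, and consider $U_i(S)-U_i(S\setminus\{i\})$. Probes of later layers contribute nothing. Probes of layer $h$ contribute at least $\frac23\delta\kappa_i\Gamma^h$ in absolute value. Probes of earlier layers contribute at most $12\kappa_i\Gamma^{h-1}=\frac13\delta\kappa_i\Gamma^h$ in absolute value. The difference is therefore at least $12\kappa_i$ on the target layer, and at most $-12\kappa_i$ on every other layer.

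Choose $\varepsilon$, $M$ and $L$ with polynomially many bits so that $W\le W_0$ and the error in Lemma 4 is below $\min_i\kappa_i$. Then $\Delta_i(S)$ is positive on the target layer and negative elsewhere. The equilibrium platforms are thus exactly the sets $\{0\}\cup T$ with $|T|=k$ and $e(T)=B$.

**Passing to an ordinary environment.** Perturb the zero slopes and probabilities by $\beta$, as in Appendix C.1. We show that some $\beta$ with polynomially many bits preserves every sign used above.

Each relevant gain is continuous in $\beta$ and nonzero at $\beta=0$. Fix the sets of positive quantities in the two games being compared. For $\beta>0$, Cramer's rule expresses the gain as a ratio of integer polynomials in $\beta$. Their degrees and coefficient lengths have a polynomial bound that is uniform over all configurations and all such sets.

Suppose that the gain has a smallest positive zero $\beta_1$. Some choice of positive quantities occurs along a sequence increasing to $\beta_1$. Its numerator is then a nonzero polynomial that vanishes at $\beta_1$. By Cauchy's bound, a nonzero root of a nonzero integer polynomial with coefficients bounded by $C$ has modulus at least $1/(1+C)$.

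Hence $\beta_1\ge2^{-\mathrm{poly}}$, uniformly over all the gains. Any positive $\beta$ below this bound preserves their signs. This proves (c) and completes the proof of Proposition 3. ∎
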